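\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\sref}[1]{\S~\ref{sec:#1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newenvironment{claim}[1]{\par\medskip\noindent{\bf #1:\ }\itshape}{\par\medskip}
\newenvironment{proof}{\par\noindent{\it Proof:\/} }{\hfill$\square$\par\medskip}

\begin{document}
\title{How to Couple Into and From the Past\\ Without Rereading the Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilson showed that coupling from the past can be run from a read-once
stream of coins when its random maps are i.i.d., and asked for a
read-once protocol with finite expected running time when the maps are
driven by a reference Markov chain.  We give one.  It applies fewer
than $6\tau$ maps on average, where $\tau$ is the mean coalescence
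time.  Besides a bounded working space, it keeps only enough
information to simulate two stretches of the reference chain in
chronological order.  In general this may be the reference path
itself; for locally stable point processes it is a bounded number of
point configurations.  For protocols that treat the states as black
boxes, we show that bounded memory can force infinite expected time.
Under the usual funnelling property, we determine the worst-case
tradeoff between time and memory for such protocols to within a
logarithmic factor.
\end{abstract}

\section{Introduction}

Coupling from the past (CFTP) \citep{pw} normally consults each of its
random coins several times.  \citet{wilson} showed that a single pass
over the coins suffices, at the price of a constant factor in expected
time and memory, under three conditions:
\begin{enumerate}
\item the random maps are i.i.d.;
\item coalescence is detected after finitely many maps;
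\item a map can be evaluated at a chosen state without disturbing the
      test for coalescence.
\end{enumerate}
The first condition is a serious one.  It confines the method to
uniformly ergodic chains \citep{ft}, and it excludes dominated CFTP,
also called coupling into and from the past (CIAFTP), where the maps
are driven by an auxiliary ``reference'' chain \citep{kendall,km}.
Wilson did give a read-once protocol for CIAFTP, but its expected
running time is in general infinite, and he posed the problem of
finding a better one.  Later accounts treat the i.i.d.\ case (see
e.g.\ \citealp{cm}), and we know of no earlier solution.

Here we remove the independence requirement.  The reference chain is
generated backwards but used forwards, so some information about it
has to be kept.  We call this information a {\it summary\/}: it must
allow a stretch of the chain with a prescribed final state to be
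simulated in chronological order (\sref{background} has the
definition).  Let $T$ be the number of maps that must be composed
before coalescence is detected, and let $\tau=\E T$.

\begin{claim}{Main Result}
Any CIAFTP algorithm satisfying conditions 2 and 3 can be run from a
read-once stream of coins.  The resulting protocol is exact, applies
at most $(6.5/\ln 3)\,\tau\leq 5.92\,\tau$ random maps on average, and
never holds more than two summaries and a bounded number of states,
sets of states, maps, and integers.  Moreover:
\begin{enumerate}
\item[(i)] The reference path can always serve as the summary.  The
  protocol then takes at most $5.92\,\tau$ reference steps and stores
  at most $3\tau+O(1)$ reference states, on average.
\item[(ii)] For the birth-and-death process that dominates a locally
  stable point process, a summary is two point configurations with
  time stamps.  If the total birth rate is $\Lambda<\infty$ and a step
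  is one mean lifetime, then $O(\Lambda\tau)$ points are processed on
  average.
\item[(iii)] For a countable reference chain whose reversal can reach
  only $O(n^d)$ states in $n$ steps, uniformly in the starting state,
  a summary is two states and an integer.  The expected number of
  reference steps is then $O(\E T^{d+2})$.
\end{enumerate}
\end{claim}

I.i.d.\ maps correspond to a reference chain with one state, where the
summaries cost nothing.  So the Main Result contains Wilson's, and for
a single sample it lowers his bound of $8\tau$ maps.  Under the
funnelling property (\sref{background}), the CIAFTP algorithm described
by \citet{wilson} applies at least $\tau$ maps and stores at least
$\tau$ reference states on average, so (i) is within a constant factor
of it in both respects.  In (ii) and (iii) no path is stored.

It is natural to ask whether summaries can be dispensed with
altogether.  Call a protocol {\it black-box\/} if it handles states,
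sets and maps only through the subroutines of CIAFTP, keeping each such
object in a register of its own (see \sref{blackbox}).  Wilson's
read-once CIAFTP is a black-box protocol with boundedly many
registers.  The following shows that its infinite expected time cannot
be avoided within that class.

\begin{claim}{Tradeoff Theorem}
Consider CIAFTP algorithms satisfying conditions 2 and 3 and the
funnelling property, and let $A\geq1$ be an integer.
\begin{enumerate}
\item[(a)] There is an exact black-box read-once protocol that on
  average generates at most $A(6+\log_2A)\,\tau$ reference steps and
  maps, and whose expected peak number of registers is at most
  $4\tau/A+O(1)$.
\item[(b)] There are instances, with $\tau$ finite and arbitrarily
  large, on which every exact black-box read-once protocol making at
  most $A\tau$ calls to the reference chain on average has an expected
  peak of at least $\tau/(900A)$ registers.
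\item[(c)] There is an instance, with a reversible reference chain and
  an exponential tail for $T$, on which every exact black-box read-once
  protocol with boundedly many registers has infinite expected running
  time.
\end{enumerate}
\end{claim}

Like Wilson's protocol, ours first learns how far back coalescence
occurs, and then regenerates the forgotten maps by rejection sampling.
An outcome of probability $p$ takes $1/p$ trials to regenerate, so each
possible outcome contributes one trial to the expectation.  This is why
Wilson's expected time diverges.  The same cancellation is used by
\citet{chw} to simulate machines that revisit each coin boundedly often
by read-once machines, in time exponential in the space.  The new
ingredient here is to cut the rare event into two conditionally
independent rare events, and to regenerate them one at a time.  Each
regeneration is then needed only when the {\it other\/} event has
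occurred, and this makes the sum converge.

We fix notation in \sref{background}, give the protocol in
\sref{protocol}, and analyze it in \sref{performance}.  Part (iii) of
the Main Result is proved in \sref{unbounded}, where we also treat
finite windows of infinite spin systems, and part (ii) is proved in
\sref{points}.  The Tradeoff Theorem is proved in \sref{blackbox} and
\sref{limits}.

\section{Background on coupling into and from the past}
\label{sec:background}

We use the formulation of \citet{wilson}; all spaces are standard
Borel.  The reference chain $(X_t)_{t\in\Z}$ is a stationary Markov
chain.  Given its path, the random maps $f_t$ of the target space are
independent, and the law of $f_t$ is a fixed function of
$(X_t,X_{t+1})$.  Each reference state $x$ has a nonempty set $D(x)$ of
compatible target states, and $f_t$ maps $D(X_t)$ into $D(X_{t+1})$.
There are subroutines for drawing a stationary reference state, for
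taking a forward or a reverse step, and for drawing $f_t$ given $X_t$
and $X_{t+1}$.

To {\it test\/} an interval $[s,t]$, we set a variable Set to $D(X_s)$
and update it with $f_s,\dots,f_{t-1}$ in turn.  Each update returns a
superset of the image, and turns a singleton into a singleton.  Any
coins used by an update are regarded as part of the map.  The interval
{\it succeeds\/} if the final Set is a singleton, and otherwise it {\it
fails}.  Put
$$T=\min\{n\geq1:[0,n]\text{ succeeds}\},\qquad \tau=\E T.$$
Any interval of length $n$ then fails with probability $\Pr[T>n]$.
As in Wilson's argument, condition 2 is taken to mean that $T<\infty$
almost surely, and condition 3 that a single target state can be
updated alongside Set without affecting it.

The sets $f_{-1}\circ\cdots\circ f_{-n}(D(X_{-n}))$ decrease with $n$,
and are singletons as soon as some subinterval of $[-n,0]$ succeeds.
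Their common element $Y$ is the output of CIAFTP.  A protocol is {\it
exact\/} if it halts almost surely and its output has the law of $Y$.

By the {\it funnelling property\/} we mean that an interval containing
a successful interval is itself successful; the bounding processes of
\citet{km} behave in this way.  It implies that the least $n$ for which
$[-n,0]$ succeeds has the law of $T$, so that ordinary CIAFTP must go
back at least $\tau$ steps on average.  The Main Result does not assume
funnelling.

A {\it block\/} is the list of reference states and maps in an
interval.  A {\it playback routine\/} consists of two procedures.
Summarize$(x,n)$ returns a random object $\sigma$, the summary.
Play$(\sigma)$ uses fresh coins to emit a block of length $n$ in
chronological order.  We require that $\sigma$ determine the first and
last reference states of the block, written First$(\sigma)$ and
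Last$(\sigma)=x$, and that Summarize$(x,n)$ followed by Play produce
the block on $[-n,0]$ with its conditional law given $X_0=x$.  Two
plays of one summary need not give the same block.

It is enough for Play to emit the reference states, since each map can
be drawn when it is needed.  In particular there is always a playback
routine: take $n$ reverse steps from $x$, and let $\sigma$ be the path.

\section{Read-once CIAFTP}
\label{sec:protocol}

Fix positive integers $n_1,n_2,\dots$ tending to infinity, and let
$t_k=n_1+\dots+n_k$, with $t_0=0$.  Block $k$ occupies
$[-t_k,-t_{k-1}]$.  Let $q_k$ be the probability that it fails, and put
$q_0=1$.  By condition 2, $q_k\to0$.

The protocol is shown in Figure~\ref{fig:main}.  The {\it search\/}
tests blocks $1,2,\dots$ separately until one succeeds, say block $K$.
This gives the target state at time $-t_{K-1}$, but the maps that
would carry it to time $0$ have been forgotten.  The {\it first loop\/}
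regenerates block $K-1$, and the {\it second loop\/} regenerates all
the remaining blocks together.

\begin{figure}[htb]
\begin{verbatim}
  x := StationaryReferenceState();  k := 0;  New := nothing
  repeat                                        /* search */
      k := k+1;  Old := New
      New := Summarize(x, n[k]);  x := First(New)
      Set := RunBlock(New)
  until Singleton(Set)
  y := the element of Set
  if k = 1 return y

  repeat                                        /* first loop */
      z := y;  Set := RunBlock(Old, z)
  until not Singleton(Set)
  if k = 2 return z

  repeat                                        /* second loop */
      w := z
      run forwards from Last(Old) through blocks k-2, ..., 1,
          testing each block and applying each map to w
  until all of these blocks fail
  return w
\end{verbatim}
\caption{Read-once CIAFTP.  RunBlock plays a summary, tests the
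resulting block, and returns the final Set.  If it is given a target
state, it also applies the maps to that state.  Every map is discarded
as soon as it has been applied.}
\label{fig:main}
\end{figure}

Both exactness and cost follow from an elementary fact about rejection
sampling.

\begin{claim}{Lemma 1}
Let $G$ be an event determined by a random pair $(V,W)$, and let
$p=\Pr[G\mid V]$.  Whenever $G$ occurs, replace $W$ by independent draws
from its conditional law given $V$, until $G$ occurs again.  This halts
almost surely and preserves the law of $(V,W)$ on $G$.  If one draw has
conditional mean cost $c(V)$, then the expected total cost is
$\E[c(V);\,p>0]$.
\end{claim}

\begin{proof}
Almost surely $p>0$ on $G$, and the accepted draw has the law of $W$
given $V$ and $G$.  By Wald's identity the expected cost is
$\E[1_G\,c(V)/p]$.  Now condition on $V$.
\end{proof}

\begin{claim}{Lemma 2}
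The protocol is exact.  However the cost of RunBlock is measured, the
first loop costs no more on average than the search.  If each run of
block $k$ costs $c_k$, then the expected costs of the search and the
second loop are respectively at most
\begin{equation}\label{eq:cost}
\sum_{k\geq1}c_k\,q_{k-1}\qquad\text{and}\qquad
\sum_{k\geq2}(c_1+\dots+c_{k-1})\,q_k .
\end{equation}
\end{claim}

\begin{proof}
Imagine the search continued forever, producing summaries $\sigma_k$
and blocks $B_k$.  Let $Z_0$ be the initial reference state and
$Z_k=\text{First}(\sigma_k)$.  The pair $(\sigma_k,B_k)$ is generated
from $Z_{k-1}$ with fresh coins.  By the Markov property, the blocks
therefore fit together into a copy of the process of
\sref{background} on $(-\infty,0]$, with $Z_k=X_{-t_k}$.  Since
$\Pr[K\geq k]\leq q_{k-1}$, the search halts and obeys its bound.  When
$K=1$ the output is $Y$.

Fix $k\geq2$, and put $G=\{K=k\}$ and $R=(B_{k-2},\dots,B_1)$.  Thus
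$G$ says that $B_k$ succeeds, that $B_{k-1}$ fails, and that every
block of $R$ fails.  On $G$, we get $Y$ by applying $B_{k-1}$ and then
$R$ to the state $y$ produced by $B_k$.

Apply Lemma 1 with $W=B_{k-1}$ and $V=(B_k,\sigma_{k-1},R)$.  The
conditional law of $W$ is that of Play$(\sigma_{k-1})$, because the
other blocks interact with $B_{k-1}$ only through its endpoints, which
$\sigma_{k-1}$ determines.  Given that $G$ has occurred, it occurs again
exactly when the new block fails.  So this resampling is the first
loop, and carrying it out requires no knowledge of $R$.  Here $p>0$
forces every block of $R$ to fail, that is, $K\geq k-1$.  The expected
cost is therefore at most that of running block $k-1$ during the
search.  Summing over $k$ proves the claim about the first loop.

The law on $G$ being unchanged, apply Lemma 1 again, with $W=R$ and
$V=(B_k,\sigma_{k-1},B_{k-1})$.  Now $V$ determines $Z_{k-2}$ and is
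conditionally independent of $R$ given $Z_{k-2}$.  So the conditional
law of $R$ is that of a forward run from $Z_{k-2}$, and this resampling
is the second loop.  Here $p>0$ forces $B_{k-1}$ to fail.  If one
forward run has mean cost $c(Z_{k-2})$, the expected cost of the loop
on $G$ is therefore at most
\begin{equation}\label{eq:second}
\E[c(Z_{k-2});\ B_{k-1}\text{ fails}].
\end{equation}
Taking $c=c_1+\dots+c_{k-2}$ and summing gives the second bound in
\eqref{eq:cost}.

After both loops, $(B_k,B_{k-1},R)$ still has its original law on $G$.
So for every $k$, the output on $\{K=k\}$ has the law of $Y$ on
$\{K=k\}$.
\end{proof}

{\it Remark:\/} This proof uses the Markov property and $q_k\to0$, but
not stationarity.

\section{Performance of read-once CIAFTP}
\label{sec:performance}

\subsection*{Expected running time}

We let the blocks grow geometrically with a random offset, a standard
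device in online search (see \citealp{krt}).  Let $U$ be uniform on
$[0,1)$, independent of everything else, and put
$$a_k=3^{k-1+U},\qquad n_k=\lfloor a_k\rfloor .$$
Lemma 2 applies conditionally on $U$.  As $T$ is a positive integer and
$a_0<1$, we have $q_k=q(a_k)$ for all $k\geq0$, where $q(a)=\Pr[T>a]$.
So for any $b\geq1$,
\begin{equation}\label{eq:moment}
\E\sum_{k\geq0}a_k^b\,q_k
=\frac1{\ln3}\int_{1/3}^\infty a^{b-1}q(a)\,da
\leq\frac{\E T^b}{b\ln3}.
\end{equation}
Take $c_k=n_k$ in Lemma 2, and note that $n_k\leq3a_{k-1}$ and
$t_{k-1}\leq a_k/2$.  By \eqref{eq:moment} with $b=1$, the search and
the first loop each apply at most $3\tau/\ln3$ maps on average, and the
second loop at most $\tau/(2\ln3)$.  The total is $6.5\,\tau/\ln3$, as
claimed.

\subsection*{Tail distribution of the running time}

The acceptance probabilities in the two loops may be tiny, and for
Figure~\ref{fig:main} we bound only the mean.  Higher moments can be
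had by keeping one summary per block, just as binary-backoff CFTP keeps
one seed per block.

Fix $b\geq1$ and let $\delta=3^{-b}/2$.  Each time a block is run, toss
an independent coin which, with probability $\delta$, declares the
block a failure regardless of the test.  Keep all the summaries, and
after the search regenerate blocks $K-1,\dots,1$ one at a time as in
the first loop.  The blocks are independent given the summaries, so
Lemma 1 again shows that the output is exact.

Each trial is now accepted with probability at least $\delta$.  By
Minkowski's inequality, given $U$ and $K$, the number of maps has
$b$th moment $O(a_K^b)$.  Let $u_k=\Pr[K>k\mid U]$.  Then
$u_k\leq q_k+\delta u_{k-1}$, so that
$a_k^bu_k\leq a_k^bq_k+\frac12a_{k-1}^bu_{k-1}$, and hence
$$\E[a_K^b\mid U]\leq3^b\sum_{k\geq0}a_k^bu_k
  \leq2\cdot3^b\sum_{k\geq0}a_k^bq_k .$$
By \eqref{eq:moment}, the number of maps used by this variant has $b$th
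moment $O(\E T^b)$, with a constant depending only on $b$.

\subsection*{Memory}

Figure~\ref{fig:main} holds two summaries, one Set, one map, and a
bounded number of states and counters.  The real number $U$ need not be
stored, since $n_j=\lfloor n_k/3^{k-j}\rfloor$ for $j\leq k$.  We draw
$n_1$ from $\{1,2\}$, and $n_{k+1}$ from $\{3n_k,3n_k+1,3n_k+2\}$,
giving the value $m$ a probability proportional to $\ln(1+1/m)$.

When the summaries are paths, there is at most one reference step for
each map applied.  The two summaries together contain at most $t_K+2$
states, and $\E t_K\leq3\tau/\ln3$ since $t_K$ is the cost of the
search.  This proves the general statement of the Main Result and
part (i).

\subsection*{Overall}

For many samples from i.i.d.\ maps, Wilson's protocol remains
preferable: its amortized cost is $4\tau$, and under funnelling its
running time has an exponential tail.  The present protocol is meant
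for maps that are not i.i.d.

\section{Read-once CIAFTP and unbounded state spaces}
\label{sec:unbounded}

\subsection*{Countable reference chains}

Suppose that the reference chain is countable, and that after $n\geq1$
reverse steps from any state there are at most $Cn^d$ possible states.
This covers finite chains, birth-and-death chains, and chains on
$\Z^d$ with bounded jumps.  We need to compare reference states for
equality, but we do not need any transition probabilities.

Summarize$(x,n)$ takes $n$ reverse steps from $x$, arriving at $x_0$,
and returns $(x_0,x,n)$.  Play starts by emitting $x_0$.  Having
emitted $x_i$ with $i<n$, it makes independent reverse runs of length
$n-i$ from $x$ until one ends at $x_i$, and emits the penultimate state
of that run as $x_{i+1}$.  By the Markov property this is a playback
routine, and it holds a bounded number of states.

Averaged over the summary, $x_i$ has the same law as the end of one
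such run.  The mean number of runs is thus the number of possible
endpoints, and Play takes at most $Cn^{d+2}$ steps on average, whatever
$x$ may be.  The search therefore takes
$O(\E\sum_kn_k^{d+2}q_{k-1})$ reference steps on average, which is
$O(\E T^{d+2})$ by \eqref{eq:moment}.  By Lemma 2 the same bound holds
for the first loop, and the second loop takes one step per map.  This
proves part (iii).

\subsection*{Infinite spin systems}

Wilson's chief exceptions to condition 2 are the samplers of
\citet{bs} and \citet{hs} for infinite spin systems, which never
coalesce everywhere at once.  Lemma 2 lets us sample a finite window
from dynamics of this kind with read-once coins.  (Under strong spatial
mixing, \citet{aj} sample such windows without CFTP.)

Consider finitely many spin values on $\Z^d$.  At each step, the new
spin at each site is a fixed function of an i.i.d.\ coin and the spins
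within $\ell^\infty$-distance $1$.  A set of possible spins is kept at
each site, and is updated by a translation-invariant rule of the same
range.  Assume that, starting from complete ignorance, the probability
$r(n)$ that a given site is undetermined after $n$ steps decays
exponentially.

To sample the window $[-L,L]^d$, where $L\geq2$, take the deterministic
reference chain $X_{-t}=t$, and let $D(t)$ consist of all
configurations on the box of radius $L+t$.  Then $Y$ is the restriction
of a stationary configuration to the window.  With $n_k=3^{k-1}$, block
$k$ costs $O(n_k(L+n_k)^d)$ site updates, and
$q_k\leq\min\{1,O((L+n_k)^d\,r(n_k))\}$.  In \eqref{eq:cost}, the terms
with $n_k$ below a large multiple of $\log L$ add up to $O(L^d\log L)$,
and the others add up to $O(1)$.  So the window is sampled exactly in
expected time $O(L^d\log L)$.  We store a bounded number of
configurations on a box of radius $L+t_K$, whose expected volume is
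$O(L^d)$ by the same bound on $q_k$.

\section{Locally stable point processes}
\label{sec:points}

The reference chain of \citet{km} is a spatial birth-and-death process.
Points are born at i.i.d.\ locations at a finite total rate $\Lambda$,
and each dies at rate $1$.  Target states, and the upper and lower
configurations that represent Set, are subsets of the reference
configuration.  They are updated at each birth and death with the help
of independent marks.  We take one step to be one unit of time.
\citet{wilson} avoided this chain by introducing an independence
sampler, and by softening any density that can vanish.  We can use the
chain and its coupling as they are.

In the stationary process, the triples (location, birth time, death
time) form a Poisson process; this representation is used for perfect
sampling by \citet{ffg}.  The points that appear in a block $[0,n]$
fall into three disjoint classes, which are therefore independent.
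\begin{enumerate}
\item Points alive at time $n$.  Given their locations, their ages at
  time $n$ are independent exponentials of mean $1$.
\item Points alive at time $0$ but not at time $n$.  Their death times
  have intensity $\Lambda e^{-s}\,ds$ on $(0,n)$.
\item Points that are born and die within $(0,n)$.
\end{enumerate}
Summarize$(x,n)$ gives ages to the points of $x$ and generates the
second class.  The summary is thus the two end configurations, with
time stamps.  Play proposes births at rate $\Lambda$, gives each an
exponential lifetime, and drops those that would outlive the block.
This yields the third class, which is merged with the summary in
chronological order; marks are drawn as they are needed.  Apart from
the summary, Play remembers only the points currently alive.

It remains to bound the work.  We count a point, or a dropped proposal,
once for each run of a block in which it appears.  Some care is needed
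because failing blocks may have unusually many points.  We use the fact
that a point persists for one or more steps with probability at most
$1/e$, in either direction of time.

Given that the search reaches block $k$, that block involves the points
of $Z_{k-1}$ and on average at most $\Lambda(1+n_k)$ others.  Put
$v_k=\E[\,|Z_{k-1}|;\,K\geq k]$.  Then $v_1=\Lambda$ and
$$v_{k+1}\leq\E[\,|Z_k|;\,K\geq k]\leq\Lambda\Pr[K\geq k]+v_k/e .$$
Since $K\leq t_K$ and $\E t_K=O(\tau)$, we get
$\sum_kv_k=O(\Lambda\tau)$.  So the search costs $O(\Lambda\tau)$, and
by Lemma 2 so does the first loop.

A trial of the second loop involves $O(|Z_{k-2}|+\Lambda t_{k-2})$
points on average.  Insert this in \eqref{eq:second} and sum over $k$.
The second term contributes $O(\Lambda\tau)$, as in
\sref{performance}.  Since the $n_k$ are distinct, the first
contributes $O(\sum_nw_n)$, where $w_n=\E[\,|X_n|;\,T>n]$.  We have
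$w_0=\Lambda$ and $w_{n+1}\leq\Lambda\Pr[T>n]+w_n/e$, so this sum is
also $O(\Lambda\tau)$.  This proves part (ii), and completes the proof
of the Main Result.

\section{Black-box reference chains}
\label{sec:blackbox}

A {\it black-box read-once protocol\/} has registers, each holding one
reference state, target state, Set, or map.  It may
\begin{itemize}
\item {\it call\/} the reference chain, that is, draw a stationary
  state, or take a forward or reverse step from a stored state;
\item draw a map for two stored reference states;
\item form $D(x)$, or a default element of $D(x)$, for a stored $x$;
\item apply a stored map to a Set or to a target state;
\item test whether a Set is a singleton, and if so extract its element;
\item copy or erase a register, or test two registers for equality.
\end{itemize}
Each random subroutine uses fresh coins which the protocol does not
see.  The protocol has its own coins and unlimited ordinary memory, but
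learns about the registers only through the two tests.  Its output is
the content of a register.  The model is in the spirit of the pebble
automata of \citet{cr}.

We now prove part (a) of the Tradeoff Theorem.  Use $A$ blocks of each
of the lengths $1,2,4,\dots$, so that
$n_k=2^{\lfloor(k-1)/A\rfloor}$ and
\begin{equation}\label{eq:short}
A(n_k-1)\leq t_{k-1},\qquad t_k\leq2An_k .
\end{equation}
These blocks may be too short to succeed on their own, so we test the
whole of $[-t_k,0]$ while storing only its two oldest blocks.  Let
$F_k$ be the event that $[-t_k,0]$ fails.  By funnelling,
$F_{k+1}\subseteq F_k$.

In round $1$ we generate and store block $1$, and output its value if
it succeeds.  Round $k+1$ begins with block $k$, including its maps, in
storage.  We generate block $k+1$ by reverse steps and store it too.
We start one Set at time $-t_k$ and a second at time $-t_{k+1}$, bring
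both to time $-t_{k-1}$, and save them.  A trial continues both Sets
with a fresh forward run from $X_{-t_{k-1}}$.  It is abandoned as soon
as the first Set is a singleton, and is accepted if it reaches time $0$
without this happening.  If the second Set is a singleton at the end of
the accepted trial, we output its element.  Otherwise we erase block
$k$ and go on to the next round.

We claim that the law of the stored block, on the event that round
$k+1$ is reached, is the law of the true block $B_k$ on $F_k$.  This
holds for $k=1$; assume it for $k$.  In the true process, $B_{k+1}$ and
$R=(B_{k-1},\dots,B_1)$ are conditionally independent given $B_k$, and
$F_k$ depends only on $(B_k,R)$.  The trials are thus the resampling of
Lemma 1 with $V=(B_{k+1},B_k)$, $W=R$ and $G=F_k$, and they leave us
with the law of $(B_{k+1},B_k,R)$ on $F_k$.  Restricting to $F_{k+1}$
gives the claim for $k+1$.  Restricting to $F_k\setminus F_{k+1}$ shows
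that the output of this round has the law of $Y$ on that event.  Since
$\Pr[F_k]\to0$, the protocol is exact.

In this use of Lemma 1, $p>0$ forces $B_k$ to fail.  A trial stops when
the Set started at $-t_k$ coalesces.  By stationarity, the trials of
round $k+1$ therefore generate at most $\E[\min(T,t_k);\,T>n_k]$ maps on
average.  By \eqref{eq:short}, the sum over all rounds is at most
$$A\,\E\sum_{i\geq0:\ 2^i<T}\min(T,\,2A\,2^i)\ \leq\ A(4+\log_2A)\,\tau .$$
Indeed the terms with $2A\,2^i\leq T$ add up to at most $2T$, and there
are at most $2+\log_2A$ other terms.

The number $K$ of rounds has the law of $\min\{k:t_k\geq T\}$.  Coupling
them accordingly, \eqref{eq:short} gives $n_K\leq1+(T-1)/A$ and
$t_K\leq2T$.  So the stored blocks account for at most $2\tau$ further
maps on average.  Each map requires one reference step and at most
three updates of a Set.  At most $4n_K+O(1)$ registers are ever in use.
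This proves part (a).

\section{Limits on black-box protocols}
\label{sec:limits}

The obstacle is a rare transition which the target state remembers for
a long time.  Forward simulation finds it too seldom.  Related
obstacles to sampling from forward runs or from regeneration cycles
were found by \citet{agt} and \citet{hg}.  Our protocols can also draw
stationary reference states and step backwards, and so can find the
transition.  We show that they cannot then use it without many
registers.

\subsection*{A family of instances}

Take an irreducible positive recurrent chain on a countable set of {\it
types}, with stationary law $\rho$ and a distinguished type $0$.  A
reference state is a type together with a {\it label\/} in the torus
$\R^2/\Z^2$.  At each step the label moves a distance $1/4$ in a
uniformly random direction, independently of the type.  The label chain
is reversible for the uniform distribution.

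A target state is a finite word whose letters are reference states.
The set $D(x)$ consists of the words that end in $x$ and have no letter
of type $0$ except possibly the first.  Its default element is the
one-letter word $x$.  The map for a step to $x'$ appends $x'$, unless
$x'$ has type $0$, in which case it replaces the word by $x'$.  A Set
is represented by a word ending in some $x$, which stands for all the
elements of $D(x)$ having that suffix, and it is updated by the same
rule.  It is a singleton exactly when its first letter has type $0$.

An interval therefore succeeds exactly when it contains a visit to type
$0$.  Conditions 2 and 3 and funnelling all hold, and $T=\max(1,H)$,
where $H$ is the hitting time of type $0$.  The sample $Y$ is the
reference path from the last visit to type $0$ up to time $0$.

Fix an exact protocol, which may be designed for the instance at hand.
Let $N$ be its number of calls, $M$ its peak number of occupied
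registers, and $v_0v_1\cdots v_s$ its output.  When a forward or reverse
step from $x$ returns $x'$, call $x'$ a {\it child\/} of $x$.

\begin{claim}{Lemma 3}
Almost surely the letters of the output are distinct, and of any two
consecutive letters, one is a child of the other.  For each $j<s$,
either $v_{j+1}$ is a child of $v_j$, or $M>j$.
\end{claim}

\begin{proof}
Each new label is uniform on the torus, or on a circle about the label
of its parent, and two distinct circles meet in a finite set.  So
almost surely no label is generated twice, and two generated labels are
at distance $1/4$ only if they belong to a parent and child.  The output
has the law of $Y$, so its letters are distinct and consecutive labels
are at distance $1/4$.  This proves the first sentence.

Suppose that $v_j$ is a child of $v_{j+1}$.  A state has at most one
parent, so $v_{j-1}$ is a child of $v_j$, and so on down to $v_0$.  Thus
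$v_1,\dots,v_{j+1}$ were all generated before $v_0$.  A word can only be
built from left to right, so they were all appended after $v_0$ was
generated.  Appending $v_i$ requires a register holding the map for
$v_i$, which can be made only from a register holding the reference
state $v_i$.  No operation extracts a letter from a word, and no state
is generated twice.  So when $v_0$ was generated, each of
$v_1,\dots,v_{j+1}$ occupied a register, as a reference state or as a
map.
\end{proof}

\subsection*{Bounded memory forces infinite expected time}

For part (c), let the types $0,1,2,\dots$ perform the random walk with
conductance $2^{-i}$ on the edge $\{i,i+1\}$ for $i\geq0$, and
conductance $4^{-\ell}$ on a shortcut $\{1,\ell\}$ for each $\ell\geq3$.
The reference chain is then reversible.  Let $P$ be the transition
matrix of the types, and let $g(i)=(3/2)^i$.  From $i\geq2$ the walk
goes up with probability at most $1/3$ and otherwise goes down, so
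$Pg(i)\leq\frac{17}{18}g(i)$.  Also
$$Pg(1)=\tfrac{48}{73}\bigl(1+\tfrac98+\tfrac{27}{320}\bigr)<0.97\,g(1).$$
Hence $\Pr_i[H>n]\leq0.97^ng(i)$.  Since $\rho(i)=O(2^{-i})$, the tail
of $T$ is exponential.

From a type $i\geq3$ the shortcut is taken with probability at most
$2^{-i}$.  So $\Pr_\ell[H>\ell/2]\geq1-\ell\,2^{-\ell/2}$ for
$\ell\geq6$, and $\E_\ell H\to\infty$ as $\ell\to\infty$.

Suppose that $M\leq j$ almost surely.  We may take $j$ odd.  Let $\beta$
be the probability that the walk started at $0$ is at $1$ at time $j$
without having returned to $0$.  Then $\beta>0$, since the walk may
alternate between $1$ and $2$.  Let $G_\ell$ be the event that $s>j$,
that $v_j$ has type $1$, and that $v_{j+1}$ has type $\ell$.  By
exactness, summing over the possible values of $s-j-1$,
$$\Pr[G_\ell]=\rho(0)\,\beta\,P(1,\ell)\sum_{m\geq0}\Pr\nolimits_\ell[H>m]
  =\rho(0)\,\beta\,P(1,\ell)\,\E_\ell H .$$
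By Lemma 3, on $G_\ell$ some step from a state of type $1$ returned a
state of type $\ell$.  Given the past, each call does this with
probability at most $P(1,\ell)$, since forward and reverse steps have
the same law.  So $\Pr[G_\ell]\leq P(1,\ell)\,\E N$.  It follows that
$\E N\geq\rho(0)\beta\,\E_\ell H$ for every $\ell\geq3$, and hence that
$\E N=\infty$.  This proves part (c).

\subsection*{Short running time forces large memory}

For part (b), let $n\geq2$ and $L=30A$.  The type moves
deterministically along a trunk $0,1,\dots,n$.  From $n$ it enters a
long branch of $(L+1)n$ types with probability $L^{-2}$, and otherwise a
short branch of $n$ types.  It traverses the branch and returns to $0$.
The mean length of a cycle is $\mu=2n+1+n/L$, which lies between $2n$
and $3n$.

The trunk types $1,\dots,n$ have total stationary mass at least $1/3$,
and from them $H\geq n$.  So $\tau\geq n/3$.  From any type outside the
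long branch the mean of $T$ is at most $3n$.  The long branch has mass
at most $(L+1)/(2L^2)$, and from it $T\leq(L+1)n$.  So $\tau\leq5n$.

Let $G$ be the event that $v_s$ lies in the long branch, beyond its
$n$th position.  By exactness,
$\Pr[G]=L^{-2}\cdot Ln/\mu\geq1/(3L)$.

Each forward step from type $n$ starts a {\it cluster}, consisting of
the state returned and those of its descendants that are reached
without leaving the branch.  Different clusters are disjoint.  The two
branches behave identically until a forward step is taken from position
$n$, and the tests depend only on the labels and on which states have
type $0$.  We may therefore postpone the coin that chooses the branch
of a cluster until the protocol first steps forward from a member in
position $n$.  By then the cluster has at least $n$ members.  So at
most $N/n$ such coins are tossed, and the expected number that choose
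the long branch is at most $\E N/(L^2n)$.

Suppose that $G$ occurs and $M\leq n$.  By Lemma 3, $v_{n+1}$ is a child
of $v_n$, and so it starts a cluster.  Since parents are unique, each
later letter is a child of the one before.  Thus $v_{2n}$ belongs to
this cluster, and $v_{2n+1}$ was produced from it by a forward step.
The coin of this cluster was therefore tossed, and it chose the long
branch.  Hence
$$\frac1{3L}\ \leq\ \Pr[M>n]+\frac{\E N}{L^2n}.$$
If $\E N\leq A\tau$, then $\E N\leq5An=Ln/6$, and so
$\Pr[M>n]\geq1/(6L)$.  This gives $\E M\geq n/(180A)\geq\tau/(900A)$,
and completes the proof of the Tradeoff Theorem.

\medskip
{\it Remark:\/} Both lower bounds fail when the coins can be reread.
Recomputing every reference state from $X_0$ takes bounded memory and
time $O(T^2)$, and storing $O(\sqrt T)$ evenly spaced checkpoints takes
time $O(T)$; \citet{fill} discusses recomputation of this kind.  Note
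also that our bounds count opaque registers.  They do not restrict an
algorithm that looks inside the states, as the one in \sref{points}
does.

\section{Summary and open problems}

Read-once coupling from the past does not need independent maps.  With
maps driven by a reference chain, fewer than $6\tau$ of them suffice on
average, and the only storage beyond a bounded working space is two
summaries.  For the dominating process of a locally stable point
process the summaries are small and cheap.  For a black-box reference
chain, finite expected time and bounded memory cannot in general be had
together.

We have not closed the factor of $\log A$ between parts (a) and (b) of
the Tradeoff Theorem.  We also do not know whether a protocol holding
boundedly many summaries can have a running time with an exponential
tail whenever $T$ does.

\end{document}
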